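\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{myexample}{Running example}
\newcommand{\alldiff}{\mbox{\normalfont\scshape AllDifferent}\xspace}
\newcommand{\oalldiff}{\mbox{\normalfont\scshape OverlappingAllDiff}\xspace}
\newcommand{\iv}[2]{\langle #1,#2\rangle}

\title{Propagating Two \textsc{AllDifferent} Constraints over Intervals\\ in Near-Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the conjunction of two \alldiff constraints can be propagated when its $n$ variables have interval domains over $d$ values. Bessiere, Katsirelos, Narodytska, Quimper and Walsh gave a bound of $O(nd^3)$ for enforcing bound consistency, which is at least quartic in $n$ on satisfiable instances. We give a deterministic algorithm that takes $O(n^2\log^7 n)$ time and removes every unsupported value, including those inside a domain. Satisfiability alone takes $O(n\log^6 n)$ time. The bounds for satisfiability and bound consistency hold for any number of constraints whose pairwise overlaps are all the same set. We then show that two constraints on $O(m\log m)$ variables can encode $m$ reachability queries in any directed graph of size $m$. Hence, under the $k$-Cycle Hypothesis, the exponent 2 is optimal, even for deciding whether the given domains are already bound consistent.
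\end{abstract}

\section{Introduction}

A constraint solver calls its propagators at every node of the search, so the value of a global constraint depends on what it costs to propagate. For a single \alldiff constraint on $n$ variables this cost is well understood. Domain consistency reduces to bipartite matching \citep{regin}, and bound consistency takes $O(n\log n)$ time \citep{puget,lopez}.

Much less is known when two such constraints share variables, as they do when two groups of students sit some of the same exams. With arbitrary domains, satisfiability is NP-complete \citep{kutz}. \citet{bknqw} considered domains that are intervals of $[1,d]$, where the problem is to find a simultaneous matching in a convex bipartite graph. They gave bounds of $O(nd^2)$ for detecting failure and $O(nd^3)$ for enforcing bound consistency. We know of no published improvement. A satisfiable instance has $n\le 2d$, so these bounds are at least cubic and quartic in $n$.

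Our main result is that, on interval domains, bound consistency can be enforced deterministically in $O(n^2\log^7 n)$ time, whatever the value of $d$. In the same time we can remove all values that belong to no solution. Detecting failure takes $O(n\log^6 n)$ time. The bounds for failure and for bound consistency extend to any number of constraints that overlap pairwise in one common set. We also give a reduction from many-pairs reachability in directed graphs. It shows that, under the $k$-Cycle Hypothesis \citep{ancona}, no $O(n^{2-\varepsilon})$ algorithm can even test two constraints for bound consistency. Under this hypothesis, then, the second constraint leaves satisfiability near-linear but makes propagation quadratic.

We build on several earlier ideas. Our starting inequalities are essentially those in the decomposition of \citet{bknqw}. Similar systems of prefix counts have been used for scheduling tall and small tasks \citep{baptiste,durr} and for conjunctions of interval \textsc{Among} constraints \citep{chabert}. We make the system sparse with the distance emulator of \citet{chang}, and solve it with a near-linear algorithm for shortest paths with negative lengths \citep{bnw,hjs,li}. The new ingredients are an exact rule for removing values and the encoding of reachability. We do not use the simultaneous Hall condition of \citet{bknqw}, because it is not sufficient as stated, even on convex graphs. Our running example shows this.

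\section{Formal background}

\textbf{Constraint programming.}
A variable $X$ has domain $D(X)\subseteq[1,d]$, with least value $lb(X)$ and greatest value $ub(X)$. Unless we say otherwise, every domain is a nonempty interval given by its bounds. A \emph{support} for $X=v$ is a solution of the constraint in which $X$ takes the value $v$. On interval domains, supports and bound supports coincide. Thus a constraint is \emph{bound disentailed} iff it has no solution, and \emph{bound consistent} (BC) iff both bounds of every variable have supports. Enforcing BC means reporting failure or shrinking each domain to the interval between its least and greatest supported values. This destroys no solution, so the result is BC. Running times are for one call, on a word RAM with words of $O(\log(n+d))$ bits.

\begin{definition}
Let $q\ge1$, and let the \emph{classes} $A_0,A_1,\dots,A_q$ partition $n$ variables. The constraint $\oalldiff(A_0,\dots,A_q)$ holds iff $\alldiff(A_0\cup A_j)$ holds for $j=1,\dots,q$. The variables of $A_0$ are \emph{shared} and the others are \emph{private}.
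\end{definition}

Any two constraints $\alldiff(S)$ and $\alldiff(T)$ have this form, with $q=2$, $A_0=S\cap T$, $A_1=S\setminus T$ and $A_2=T\setminus S$. By dropping redundant empty classes, we may assume $q\le n$.

\medskip\noindent\textbf{Graph theory.}
By Hall's theorem \citep{hall}, a set of variables can take distinct values iff every subset $P$ has at least $|P|$ values in the union $N(P)$ of its domains. When the domains are intervals, such values can be found in $O(n\log n)$ time by scanning the values upwards and serving the waiting variable with the least upper bound \citep{glover}, using a heap and skipping values for which no variable waits.

A \emph{potential} of a directed graph with integer arc lengths is an integer function $y$ on the vertices such that $y_v\le y_u+\mathrm{length}(u\to v)$ for every arc. A potential exists iff there is no negative cycle. If so, the distances from a new vertex, joined to all others by arcs of length 0, form a potential. We use the following result in this form.

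\begin{theorem}[\citealp{li}]\label{t:li}
Given a directed graph with $V$ vertices, $M$ arcs and integer lengths at least $-W$, where $W\ge2$, a deterministic algorithm finds a potential or reports that there is a negative cycle in $O((M+V\log\log V)\log(VW)\log^3V)$ time.
\end{theorem}

\begin{myexample}
We borrow a small instance from \citet{bknqw}. The constraints are $\alldiff(X_1,X_2,X_3)$ and $\alldiff(X_2,X_3,X_4)$, and the domains are
\[
\begin{array}{cc|cccc}
 & &1&2&3&4\\\hline
A_1&X_1& &*&*& \\\hline
A_0&X_2& &*&*&*\\
   &X_3&*&*&*& \\\hline
A_2&X_4&*&*& &
\end{array}
\]
Suppose we reduce $D(X_2)$ to $\{2\}$. Then $X_1=3$ and $X_4=1$, and no value is left for $X_3$. Theorem~2 of that paper asserts that a solution exists iff
\[
|N(P)|+|N(P\cap A_1)\cap N(P\cap A_2)|\ge|P|\quad\text{for every set $P$ of variables.}
\]
The reduced instance satisfies this condition: every $P$ with $|P|\le3$ has $|N(P)|\ge|P|$, and for all four variables the left side is $3+1$. So the condition is not sufficient.
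\end{myexample}

\section{Simultaneous Matching in Convex Graphs}

We first characterize the instances that have a solution, and then the values that occur in one.

\subsection{Existence of a matching}

Cut $[1,d]$ just before every lower bound and just after every upper bound. This gives \emph{cells} $1,\dots,p$, with $p\le2n+1$. For $0\le a<b\le p$, we write $(a,b]$ for the union of the cells $a+1,\dots,b$. Every domain has this form. We keep the cells fixed when we later restrict a domain to a smaller set of this form.

Permuting the values inside a cell maps solutions to solutions. Hence, for $v\in D(X)$, the assignment $X=v$ has a support iff some solution puts $X$ in the cell of $v$. Let $\kappa_t$ be the minimum of $n$ and the size of cell $t$, and let $K_t=\kappa_1+\dots+\kappa_t$, with $K_0=0$. A solution uses at most $n$ values, so it can be permuted to use only the first $\kappa_t$ values of each cell $t$.

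Let $\chi_{s,e}(a,b)$ be 1 if $a\le s$ and $e\le b$, and 0 otherwise. Let $c_j$ be the sum of the functions $\chi_{s,e}$ over the domains $(s,e]$ of the variables in $A_j$. Thus $c_j(a,b)$ counts the variables of $A_j$ whose domains lie in $(a,b]$.

\begin{definition}
For nonnegative integer functions $f=(f_0,\dots,f_q)$, the system $\Sigma(f)$ has integer unknowns $y_0,\dots,y_p$ and, for all $0\le a<b\le p$, the inequalities
\begin{align}
y_b-y_a&\ge f_0(a,b),\label{e:shared}\\
(K_b-y_b)-(K_a-y_a)&\ge f_j(a,b)\qquad(1\le j\le q).\label{e:private}
\end{align}
The multigraph $\Gamma(f)$ has vertices $0,\dots,p$. For each $a<b$ it has an arc $b\to a$ of class 0 and length $-f_0(a,b)$, and for each $j\ge1$ an arc $a\to b$ of class $j$ and length $K_b-K_a-f_j(a,b)$.
\end{definition}

The solutions of $\Sigma(f)$ are exactly the potentials of $\Gamma(f)$. As $f$ is nonnegative and $q\ge1$, they satisfy
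\begin{equation}\label{e:unit}
0\le y_t-y_{t-1}\le\kappa_t\qquad(1\le t\le p).
\end{equation}

\begin{theorem}\label{t:exist}
\oalldiff has a solution iff $\Sigma(c)$ is feasible. A solution can be built from a solution of $\Sigma(c)$ in $O(n\log n)$ time.
\end{theorem}

\begin{proof}
Take a solution that uses only the first $\kappa_t$ values of each cell $t$, and let $y_t$ be the number of shared variables placed in the first $t$ cells. Then \eqref{e:shared} holds. The $y_b-y_a$ shared variables placed in $(a,b]$ and the $c_j(a,b)$ variables of $A_j$ confined to $(a,b]$ take distinct values among $K_b-K_a$ values. This gives \eqref{e:private}.

Conversely, let $y$ solve $\Sigma(c)$. By \eqref{e:unit}, we can reserve $y_t-y_{t-1}$ of the first $\kappa_t$ values of cell $t$ for the shared variables, and the rest of these $\kappa_t$ values for the private ones. Let $P\subseteq A_j$. The set $N(P)$ splits into maximal runs of consecutive cells, and the domain of each variable of $P$ lies in one run. Summing \eqref{e:shared} or \eqref{e:private} over the runs shows that $N(P)$ contains at least $|P|$ values reserved for class $j$. By Hall's theorem, each class can take distinct values among those reserved for it. Together these assignments form a solution.

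To compute it, number the values of each of the two kinds in increasing order. Each domain becomes an interval of numbers, whose ends are read off $y$ or $K-y$. We run the greedy algorithm on each class and translate numbers back into values by binary search.
\end{proof}

\begin{myexample}
The cells are the four single values. The private variables give $y_3-y_1\le1$ and $y_2-y_0\le1$. If $D(X_2)=\{2\}$, the shared variables give $y_2-y_1\ge1$ and $y_3-y_0\ge2$. The two pairs have the same sum on the left, so we obtain $3\le2$.
\end{myexample}

\subsection{Removing edges}

Testing every variable against every cell could take a quadratic number of feasibility tests. We show that, for a given cell, one interval settles all the variables of a class.

Suppose that the constraint is satisfiable, and fix a class $j$ and a cell $t$. For $0\le s<t\le e\le p$, let
\[
g_{s,e}=\chi_{t-1,t}-\chi_{s,e}.
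\]
We call $(s,e]$ \emph{admissible} if $\Sigma(c)$ remains feasible when $c_j$ is replaced by $c_j+g_{s,e}$. Here $(s,e]$ need not be a domain. The function $g_{s,e}$ is nonnegative, grows with $(s,e]$, and is zero when $(s,e]$ is cell $t$ itself. So cell $t$ is admissible, and admissibility is preserved when an interval shrinks towards cell $t$.

\begin{definition}
The \emph{window} $H_j(t)$ is $(\ell,r]$, where $\ell$ is the least $s$ for which $(s,t]$ is admissible, and $r$ is the greatest $e$ for which $(t-1,e]$ is admissible.
\end{definition}

The two ends of a window are defined by separate tests. The content of the next theorem is that they do not interact.

\begin{theorem}\label{t:window}
Suppose that \oalldiff is satisfiable. Let $X\in A_j$, and let $v\in D(X)$ lie in cell $t$. Then $X=v$ has a support iff $D(X)\subseteq H_j(t)$.
\end{theorem}

\begin{proof}
Let $D(X)=(s,e]$. Restricting $X$ to cell $t$ turns $c_j$ into $c_j+g_{s,e}$. By Theorem~\ref{t:exist}, $X=v$ has a support iff $(s,e]$ is admissible. We must show that this holds iff both $(s,t]$ and $(t-1,e]$ are admissible.

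\textbf{Soundness.} If $(s,e]$ is admissible, so are these two smaller intervals.

\textbf{Completeness.} Suppose that $(s,e]$ is not admissible, so that the graph of the restricted instance has a negative cycle. Consider the arcs of class $j$ on this cycle whose ends $a,b$ satisfy $a<t\le b$. Sort their left ends and their right ends separately, with multiplicity:
\[
a_h\le\dots\le a_1<t\le b_1\le\dots\le b_h.
\]
Replace these arcs by the arcs of class $j$ with ends $a_i,b_i$, for $i=1,\dots,h$, and keep all other arcs of the cycle. Call the resulting multiset of arcs $C$. No in-degree or out-degree has changed, so $C$ is a union of cycles.

We claim that the total length has not increased. The terms $K_b-K_a$, which occur if $j\ge1$, have the same sum as before. The function $c_j+g_{s,e}$ counts the domains of the restricted instance, so it is a sum of functions $\chi_{s',e'}$ with positive signs. Under any pairing of the left ends with the right ends, the number of pairs on which $\chi_{s',e'}$ equals 1 is at most
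\[
\min\bigl(|\{i:a_i\le s'\}|,\ |\{i:b_i\ge e'\}|\bigr).
\]
The sorted pairing attains this bound, since both sets are final segments of $1,\dots,h$. This proves the claim, so $C$ has negative length.

The functions $g_{s,e}$, $g_{s,t}$ and $g_{t-1,e}$ all vanish unless $a<t\le b$. When $a<t\le b$,
\[
g_{s,t}(a,b)=1\iff a>s,\qquad g_{t-1,e}(a,b)=1\iff b<e,\qquad g_{s,e}=\max(g_{s,t},g_{t-1,e}).
\]
The sets $\{i:a_i>s\}$ and $\{i:b_i<e\}$ are initial segments of $1,\dots,h$, so one contains the other. Therefore one of $g_{s,t}$ and $g_{t-1,e}$ agrees with $g_{s,e}$ on every arc of class $j$ in $C$. In the graph defined by that function, $C$ still has negative length, and so contains a negative cycle. Hence $(s,t]$ or $(t-1,e]$ is not admissible.
\end{proof}

\begin{myexample}
Take $j=0$ and $t=2$. The vector $y=(0,0,1,1,2)$ shows that $(0,2]$ and $(1,3]$ are admissible. We saw that $(1,4]=D(X_2)$ is not. So $H_0(2)=\{1,2,3\}$. The value 2 is removed from $X_2$ and kept for $X_3$, where it has the support $(3,4,2,1)$.
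\end{myexample}

\section{The overlapping \textsc{AllDifferent} constraint}

The graph $\Gamma(f)$ has a quadratic number of arcs in each class. To test it in near-linear time we replace it by a sparse graph. The next lemma is a variant of the emulator of \citet[Lemma~1]{chang}, and the construction is essentially theirs. We include a proof because the tests for windows need intervals with negative signs.

\begin{lemma}\label{l:sparse}
Let $f$ be given as a sum of $m\ge1$ terms $\pm\chi_{s,e}$ with $s<e$, and let $E$ be the set of all their indices $s$ and $e$. In $O(m\log^2(2m))$ time we can build an acyclic graph of size $O(m\log(2m))$, with integer arc weights in $[-m,m]$, and with a source $a^+$ and a sink $a^-$ for each $a\in E$, such that the following holds. If $a<b$, there is exactly one path from $b^+$ to $a^-$, and its weight is $f(a,b)$. If $a\ge b$, there is none.
\end{lemma}

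\begin{proof}
Renumber $E$ as $0,1,\dots,|E|-1$ and build a balanced binary tree with these leaves. We identify a node $\tau$ with its set of leaves. A term $\pm\chi_{s,e}$ \emph{belongs} to $\tau$ if $s\in\tau$. Let $U_\tau$ consist of 0 and the indices $e$ of the terms belonging to $\tau$. Let $F_\tau(b)$ be the sum of the signs of those terms with $e\le b$.

Create a vertex $(\tau,e)$ for each $e\in U_\tau$. Write $[\tau,b]$ for the vertex $(\tau,e)$ with the greatest $e\le b$. If $\tau$ has left child $\tau'$ and right child $\tau''$, add the arcs
\[
(\tau,e)\to[\tau',e]\ \text{ of weight }F_{\tau''}(e),\qquad
(\tau,e)\to[\tau'',e]\ \text{ of weight }0.
\]
If $\tau=\{a\}$ is a leaf, add an arc $(\tau,e)\to a^-$ of weight $F_\tau(e)$.

Suppose that $[\tau,b]=(\tau,e)$, and let $\sigma$ be $\tau$ or a child of $\tau$. As $U_\sigma\subseteq U_\tau$, we have $[\sigma,b]=[\sigma,e]$ and $F_\sigma(b)=F_\sigma(e)$. It follows by induction on the height of $\tau$ that $[\tau,b]$ reaches $a^-$ iff $a\in\tau$, by a unique path of weight $\sum_{s\in\tau,\,s\ge a}F_{\{s\}}(b)$.

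For each $b$, split $\{0,\dots,b-1\}$ into $O(\log(2m))$ tree nodes $\tau_1,\tau_2,\dots$, from left to right. Add arcs $b^+\to[\tau_i,b]$ of weight $\sum_{i'>i}F_{\tau_{i'}}(b)$. Now $b^+$ reaches $a^-$ iff $a<b$, by a unique path of weight $\sum_{a\le s<b}F_{\{s\}}(b)=f(a,b)$.

Each term belongs to one node per level, which gives the size bound. Sorted lists with prefix sums at the nodes give each $[\tau,b]$ and $F_\tau(b)$ in logarithmic time.
\end{proof}

\begin{lemma}\label{l:test}
Let $f_0,\dots,f_q$ be nonnegative functions, given as sums of $O(n)$ terms $\pm\chi_{s,e}$ in total. In $O(n\log^6n)$ time we can solve $\Sigma(f)$ or determine that it is infeasible.
\end{lemma}

\begin{proof}
Let $E_j$ be the set of indices in the terms of $f_j$. Consider the \emph{reduced system} formed by \eqref{e:unit} and, for each class $j$, its inequalities with $a,b\in E_j$. It follows from $\Sigma(f)$. It also implies $\Sigma(f)$. Indeed, \eqref{e:unit} says that $y$ and $K-y$ are nondecreasing. If $E_j\cap[a,b]$ has fewer than two elements, then $f_j(a,b)=0$. Otherwise $f_j(a,b)=f_j(a',b')$, where $a'$ and $b'$ are its least and greatest elements. In both cases the inequality for $a,b$ follows.

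Create \emph{terminals} $0,\dots,p$, with arcs $t-1\to t$ of length $\kappa_t$ and $t\to t-1$ of length 0. For each $f_j$ with at least one term, add the graph of Lemma~\ref{l:sparse}, with the negated weights as lengths. For $j=0$, attach it by arcs $b\to b^+$ and $a^-\to a$ of length 0. For $j\ge1$, reverse all its arcs, and attach it by arcs $a\to a^-$ of length $-K_a$ and $b^+\to b$ of length $K_b$.

The paths between terminals with no terminal in their interior correspond exactly to the inequalities of the reduced system. So a potential restricts to a solution of that system. The added graphs are acyclic, so a negative cycle splits into such paths and shows that the system is infeasible. The whole graph has size $O(n\log n)$ and lengths of absolute value $O(n^2)$. Theorem~\ref{t:li} therefore takes $O(n\log^5n\log\log n)$ time.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
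For \oalldiff on $n$ variables with interval domains, there are deterministic algorithms that
\begin{enumerate}
\item detect bound disentailment, or find a solution, in $O(n\log^6n)$ time;
\item enforce BC in $O(n^2\log^7n)$ time;
\item remove every value that has no support in $O(qn^2\log^7n)$ time, returning each domain as a list of cells.
\end{enumerate}
In particular, for any two \alldiff constraints with interval domains, all unsupported values can be removed in $O(n^2\log^7n)$ time.
\end{theorem}

\begin{proof}
The cells are found by sorting the bounds. Part 1 follows from Theorem~\ref{t:exist} and Lemma~\ref{l:test}. For the other parts we may therefore assume that there is a solution.

\textbf{Bound consistency.} Let $D(X)=(s,e]$. By binary search, find the least $t>s$ such that the constraint is satisfiable with $X$ restricted to $(s,t]$. Some solution puts $X$ in cell $t$ and none puts it in an earlier cell. So the least supported value of $X$ is the first value of cell $t$. Upper bounds are symmetric. In total we use Lemma~\ref{l:test} $O(n\log n)$ times.

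\textbf{All values.} For each class $j$ and cell $t$, find the two ends of $H_j(t)$ by binary search. Each test concerns nonnegative functions with $n+2$ terms in total, so Lemma~\ref{l:test} applies. There are $O(qn\log n)$ tests. Theorem~\ref{t:window} then decides each of the $O(n^2)$ pairs of a variable and a cell in constant time.
\end{proof}

The same propagator can be used on domains with holes. We run it on the intervals $[lb(X),ub(X)]$ and intersect the results with the domains. If every computed bound belongs to its domain, the constraint is BC. Otherwise a hole has disappeared, and we fail or repeat. With $h$ holes in total, at most $h+1$ calls are needed.

\subsection{Quadratic separation}

We now show that the gap between the first two parts of Theorem~\ref{t:main} cannot be closed without a faster algorithm for reachability. The reduction itself is unconditional.

\begin{theorem}\label{t:reduction}
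Let $G$ be a directed graph with at most $m$ vertices and $m$ arcs, where $m\ge2$, and let $(s_1,t_1),\dots,(s_m,t_m)$ be pairs of vertices. In $O(m\log^2m)$ time we can build a satisfiable conjunction of two \alldiff constraints on $n=O(m\log m)$ variables, with interval domains and $d\le2n$, and with distinguished variables $Z_1,\dots,Z_m$, such that
\begin{enumerate}
\item $lb(Z_h)$ has a support iff $G$ has no path from $s_h$ to $t_h$;
\item all bounds other than $lb(Z_1),\dots,lb(Z_m)$ have supports.
\end{enumerate}
\end{theorem}

Vertices will become nested intervals of shared variables, and arcs will become intervals of private variables. We want the intervals of each private class to be nested too. The next lemma arranges this. It is a directed relative of the two-queue subdivisions of \citet{dujmovic}. Call a set of arcs on ordered vertices \emph{increasing} if any two of them can be written $u\to v$ and $u'\to v'$ with $u<u'$ and $v<v'$.

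\begin{lemma}\label{l:layout}
Consider a directed graph with $V$ ordered vertices and $M\ge2$ arcs, in which all in-degrees and out-degrees are at most 2. In $O(V+M\log M)$ time we can subdivide each arc into a path of $O(\log M)$ arcs, order the vertices of the result, and colour its arcs 1 and 2, so that each colour class is increasing, and the original vertices are consecutive and in their given order.
\end{lemma}

\begin{proof}
Number the arcs $0,\dots,M-1$ in the order of their heads, breaking ties arbitrarily, and let $z=\lceil\log_2M\rceil+2$. We place the vertices in ordered blocks $B_i$, and order the blocks by index.

Block $B_1$ holds the original vertices. For $i\in\{0,2,3,\dots,z\}$, block $B_i$ holds a vertex $x_i$ for every arc $x$. Order $B_2$ by the tails of the arcs. For $2\le i<z$, obtain the order of $B_{i+1}$ from that of $B_i$ by a stable sort on bit $i-2$ of the arc numbers, where bit 0 is the least significant. This is a radix sort, so $B_z$ is ordered by arc number. Order $B_0$ by arc number too. Replace each arc $x$, from $u$ to $v$, by the path
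\[
u\to x_2\to x_3\to\dots\to x_z\to x_0\to v.
\]
The steps from $B_z$ to $B_0$ form an increasing set, and we give them colour 2.

Every other step goes from $B_i$ to $B_{i+1}$ for some $0\le i<z$. For each $i$, these steps split into two increasing sets. For $i=0$, we separate steps with the same head. For $i=1$, we separate steps with the same tail. For $i\ge2$, we split by bit $i-2$. Subdivide each of these steps once more. The midpoints of the first set form a new block $B_{i+z+1}$, and the two halves of each step get colours 1 and then 2. The midpoints of the second set form a new block $B_{i-z}$, and the halves get colours 2 and then 1. In both blocks the midpoints are ordered as their steps are. The new blocks have the distinct indices $z+1,\dots,2z$ and $-z,\dots,-1$.

Every arc of colour 1 now raises the block index by $z+1$, and every arc of colour 2 lowers it by $z$. So two arcs of one colour that leave different blocks have their heads in the same strict order as their tails. The arcs of one colour that leave the same block are the first halves of one increasing set, or its second halves, or the steps from $B_z$ to $B_0$. In each case they are increasing.
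\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:reduction}]
\textbf{The graph.} For each $h$, add new vertices $\alpha_h,\beta_h,\gamma_h$ and arcs $\alpha_h\to s_h$, $t_h\to\beta_h$ and $\beta_h\to\alpha_h$. The vertex $\gamma_h$ stays isolated. Replace each old vertex by a directed path with one vertex for each incident arc end, attaching the entering arcs before the leaving arcs. All in-degrees and out-degrees are now at most 2.

Apply Lemma~\ref{l:layout}, using an order in which each triple $\alpha_h,\beta_h,\gamma_h$ is consecutive. Call the result $G'$ and number its vertices $1,\dots,N$ in order. Then $N=O(m\log m)$, $\beta_h=\alpha_h+1$ and $\gamma_h=\alpha_h+2$. The arc $\beta_h\to\alpha_h$ has become a \emph{return path}. Give weight $w=1$ to the first arc of each return path, and weight $w=0$ to all other arcs. The return path is the only way to leave $\beta_h$ and the only way to enter $\alpha_h$. Hence $s_h$ reaches $t_h$ in $G$ iff $G'$ has a path of weight 0 from $\alpha_h$ to $\beta_h$.

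\textbf{The constraints.} Divide $d=8N$ values into groups of four consecutive values, named from left to right
\[
L_N,\dots,L_1,\ R_1,\dots,R_N.
\]
Let $\iv{v}{u}$ be the interval $L_v\cup\dots\cup L_1\cup R_1\cup\dots\cup R_u$.

Each vertex $u$ \emph{owns} four shared variables. They have domain $\iv{u}{u}$, except that one variable owned by $\gamma_h$ has domain $\iv{\alpha_h}{\gamma_h}$. This variable is $Z_h$. Its lower bound is the first value of $L_{\alpha_h}$.

For an arc $x$ from $u$ to $v$, put $I_x=\iv{v}{u}$ and $\delta_x=2(u+v)-w(x)$. For $j=1,2$, list the arcs of colour $j$ in the order of their tails. Along this list, the intervals $I_x$ grow strictly at both ends, and the numbers $\delta_x$ are positive and increasing. For each arc $x$ in turn, add variables with domain $I_x$ to class $A_j$ until it has $\delta_x$ variables. As $\delta_x\le4N$, we have $4N\le n\le12N$, and so $d\le2n$.

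\textbf{The private variables.} Suppose that the shared variables take distinct values, forming a set $W$. For $0\le u\le N$, put
\[
\lambda_u=|W\cap(L_1\cup\dots\cup L_u)|-2u,\qquad
\rho_u=|W\cap(R_1\cup\dots\cup R_u)|-2u.
\]
The assignment extends to a solution iff $|I_x\setminus W|\ge\delta_x$ for every arc $x$. This is necessary because $\delta_x$ variables of one private class are confined to $I_x$. It is sufficient because we can treat each class in order of increasing domains, giving each variable \emph{any} value of its domain that is outside $W$ and not yet used in its class. Since $|I_x\setminus W|=2(u+v)-\lambda_v-\rho_u$, the condition reads
\begin{equation}\label{e:arc}
\rho_u+\lambda_v\le w(u\to v)\qquad\text{for every arc $u\to v$ of $G'$.}
\end{equation}

\textbf{The other bounds.} Let $W$ contain exactly two values of every group. Then $\lambda=\rho=0$ and \eqref{e:arc} holds. The variables owned by $u$ can take the four values of $W\cap(L_u\cup R_u)$ in any order, provided that each $Z_h$ is placed in $R_{\gamma_h}$. So the instance is satisfiable.

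Choosing the first and last value of every group gives supports for all bounds of shared variables other than the $lb(Z_h)$. Next choose the two middle values of every group. Both ends of $I_x$ then lie outside $W$ and outside all earlier intervals of the same colour. Any given private variable with domain $I_x$ can be treated first among those of its class with this domain, and can take either end. This proves part 2.

\textbf{A path excludes a support.} Suppose that $s_h$ reaches $t_h$, and that some solution has $Z_h=lb(Z_h)$. The $4u$ variables owned by $1,\dots,u$ lie in $\iv{u}{u}$, so $\lambda_u+\rho_u\ge0$ for all $u$. For $u\in\{\alpha_h,\beta_h\}$, the variable $Z_h$ also lies in $\iv{u}{u}$ and is not among them, so $\lambda_u+\rho_u\ge1$. A path of weight 0 from $\alpha_h$ to $\beta_h$ and the return path form a cycle $C$ of weight 1. Summing \eqref{e:arc} around it gives the contradiction
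\[
2\le\sum_{u\in C}(\lambda_u+\rho_u)\le1.
\]

\textbf{Without a path there is a support.} Suppose that $s_h$ does not reach $t_h$. Let $U$ be the set of vertices reachable from $\alpha_h$ along arcs of weight 0, including $\alpha_h$. Then $\beta_h\notin U$, and $U$ contains no interior vertex of the return path. For $0\le u\le N$, define
\[
\rho_u=\begin{cases}1&u\in U\cup\{\beta_h\},\\0&\text{otherwise,}\end{cases}
\qquad
\lambda_u=\begin{cases}-1&u\in U\setminus\{\alpha_h\},\\0&\text{otherwise.}\end{cases}
\]
Inequality \eqref{e:arc} could fail only on an arc $u\to v$ of weight 0 with $\rho_u=1$. Such an arc does not leave $\beta_h$, so both $u$ and $v$ are in $U$. Also $v\ne\alpha_h$, because the only predecessor of $\alpha_h$ is outside $U$. Hence $\lambda_v=-1$ and \eqref{e:arc} holds.

To realize these numbers, let $W$ contain $2+\lambda_u-\lambda_{u-1}$ values of $L_u$ and $2+\rho_u-\rho_{u-1}$ values of $R_u$. Each count is between 1 and 3, so this is possible, and we can include $lb(Z_h)$ in $W$. The sum $\lambda_u+\rho_u$ is 1 at $\alpha_h$ and $\beta_h$, and 0 elsewhere. So $W\cap(L_u\cup R_u)$ has five values for $u=\alpha_h$, three for $u=\gamma_h$, and four for every other $u$. Set $Z_h=lb(Z_h)$. For each $u$, give the remaining values of $W\cap(L_u\cup R_u)$ to the remaining variables owned by $u$, placing each $Z_{h'}$ with $h'\ne h$ in $R_{\gamma_{h'}}$. By \eqref{e:arc}, this extends to a solution. This proves part 1.
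\end{proof}

The \emph{$k$-Cycle Hypothesis} states that for every $\varepsilon>0$ there is a constant $k$ such that no $O(m^{2-\varepsilon})$ time algorithm on the word RAM detects a cycle of length $k$ in a directed graph with $m$ arcs \citep{ancona}; see also \citet{lincoln}. The step from cycles to pairs below is the standard one used with this hypothesis.

\begin{corollary}\label{c:lower}
Under the $k$-Cycle Hypothesis, for no $\varepsilon>0$ can we enforce BC on two \alldiff constraints, or decide whether their conjunction is BC, in $O(n^{2-\varepsilon})$ time. This holds even for satisfiable instances with interval domains and $d\le2n$.
\end{corollary}

\begin{proof}
An algorithm that enforces BC also decides it. Suppose that BC can be decided in $O(n^{2-\varepsilon})$ time, where $0<\varepsilon<1$. Fix $k$, and take a directed graph with $m$ arcs and no isolated vertices. Colour coding \citep{ayz,nss} gives, in $O(m\log m)$ time, $O(\log m)$ colourings of the vertices by $0,\dots,k-1$ such that every set of $k$ vertices gets distinct colours in one of them. We compose them with all $k!$ permutations of the colours. Every $k$-cycle is then coloured $0,\dots,k-1$ in cyclic order by some colouring.

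For each colouring, keep only the arcs that raise the colour by 1 modulo $k$. Split each vertex of colour 0 into a source, which keeps its leaving arcs, and a sink, which keeps its entering arcs. The source reaches the sink iff the vertex lies on a $k$-cycle coloured in order. Apply Theorem~\ref{t:reduction} to these $O(m)$ pairs, repeating a pair if necessary. The resulting instance is BC iff there is no such cycle. The total time is $O((m\log m)^{2-\varepsilon}\log m)=O(m^{2-\varepsilon/2})$ for every fixed $k$, contrary to the hypothesis.
\end{proof}

\section{Conclusions}

We have shown that two \alldiff constraints with interval domains can be solved in near-linear time and filtered completely in near-quadratic time. Under the $k$-Cycle Hypothesis, the second bound has the optimal exponent, already for bound consistency. These results are asymptotic, and we have not implemented the algorithms. Lemma~\ref{l:test} works with any shortest path routine that detects negative cycles, and a simpler one than that of Theorem~\ref{t:li} may be preferable in a solver. Our bounds concern one call, and it remains to be seen how much work can be shared down a branch of the search tree. Finally, our hard instances share at least a third of their variables, which leaves room for faster propagation when the overlap is small.

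\end{document}
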